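# Sharp Thresholds for Reachability Games with a Soft Energy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reachability games in which the energy level must stay nonnegative and may exceed a soft upper bound $S$ only to a limited extent. Hélouët, Markey and Raha proved these games PSPACE-complete for one player and EXPTIME-complete for two, using instances that allow no violation of $S$. We determine how much tolerance this hardness withstands, for binary-encoded weights and arenas with $n\ge10$ states.

We first prove that it is PSPACE-hard (resp. EXPTIME-hard) to distinguish games that can be won without violations from games that cannot be won with $n-10$ violations. The same holds for $S^{1-\varepsilon}$ violations under the strict bound $(n-9)S$, and for violations summing to $(n-9)(n-10)S/2$. We then prove that only the additive constants can be improved in these functions of $n$. With $n$ violations, strict bound $(n+1)S$ and sum $n(n+1)S/2$, the distinction takes polynomial time for one player, and is equivalent to solving mean-payoff games for two. Finally, when there is no strict bound, the least number of violations can be approximated within additive error $n$ in polynomial time (resp. polynomial space), whereas error $n-10$ is PSPACE-hard (resp. EXPTIME-hard).

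## 1 Introduction

**Energy games and their relaxations.** In an energy game, two players move a token along the weighted edges of a graph, and the accumulated weight represents a stored resource. Player 1 must keep this quantity nonnegative. If she must also keep it below a given capacity, the problem becomes PSPACE-complete for one player and EXPTIME-complete for two [2, 7].

Hélouët, Markey and Raha [8] considered reachability objectives under two milder kinds of capacity. A *weak* upper bound discards any surplus. For this kind they gave a polynomial-time algorithm for one player and a coNP algorithm for two. A *soft* upper bound $S$ keeps the surplus, but limits the number of violations of $S$, the number of consecutive violations, or their sum. For this kind they proved that deciding the winner, and minimizing the violations, are as hard as with a strict capacity.

Their reduction allows no violation at all. It therefore does not say whether tolerating violations helps. Suppose that the target can be reached without exceeding $S$, and that we accept a strategy that exceeds it occasionally. How much must we accept before the problem becomes tractable? As the weights are written in binary and plays can be exponentially long, one could expect an exponential answer.

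In this paper, we show that the answer is the number $n$ of states, up to an additive constant. Our main result (Theorem 8) is that, for $n\ge10$, the problem remains PSPACE-hard for one player and EXPTIME-hard for two under each of the following tolerances:

- $n-10$ violations, in total or consecutive, of any height;
- $S^{1-\varepsilon}$ violations in total, for any fixed $\varepsilon\in(0,1)$, with the energy allowed to rise to $(n-9)S$;
- any violations whose sum is at most $(n-9)(n-10)S/2$.

We then match these bounds by relating the two relaxations of [8]. If Player 1 wins with *weak* bound $S$, then she wins with *soft* bound $S$ while violating it at most once per state. Consequently the hardness disappears as soon as we tolerate $n$ violations, energy up to $(n+1)S$, and sum $n(n+1)S/2$ (Theorem 13). For two players and any fixed $n\ge10$, the separation is unconditional: tolerance $n$ gives a problem in PTIME, and tolerance $n-10$ gives a problem outside PTIME.

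The same threshold governs the additive error with which the least number of violations can be approximated when there is no strict bound (Theorem 15). Along the way, we improve the coNP bound of [8] for weak upper bounds to NP ∩ coNP.

**Related work.** Weak upper bounds come from [2]. One-player versions are also studied as routing problems for electric cars [6]. Reachability with only a lower bound is treated in [4, 8]. The hardness of strict capacities rests on countdown games [9] and bounded one-counter automata [7]. Chen et al. [5] recently showed that one control state suffices for the latter, and we use their theorem to obtain a constant in our one-player bounds. These hardness results concern exact bounds, and we know of no earlier approximation threshold for violations.

Storing the control state in the counter is a known technique, used for games by Arul and Reichert [1]. Repeating an instance to amplify a gap is also standard. The difficulty here is that the repetitions must be counted by the very counter whose bound Player 1 may violate. Our algorithms use the fixpoint description of energy games [3] and min-plus matrix powers.

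## 2 Preliminaries

**Definition 1.** An *arena* is a triple $(Q_1,Q_2,E)$, where $Q=Q_1\uplus Q_2$ is a finite set of states and $E\subseteq Q\times\mathbb Z\times Q$ gives each state an outgoing edge. It is a *one-player* arena if $Q_2=\emptyset$. A *game* consists of an arena, an initial state $q_0$, a set $R\subseteq Q$ of targets and a bound $S\in\mathbb N$.

Numbers are written in binary. We let $n=|Q|$, and let $w_{\max}\ge1$ be the least positive integer bounding the absolute values of the weights.

A play starts in configuration $(q_0,0)$. In $(q,x)$, the owner of $q$ chooses an edge $(q,w,q')$, and the play moves to $(q',x+w)$. If the energy becomes negative, the play stops and Player 1 loses. Otherwise it stops at the first target, and she wins. She loses infinite plays. A strategy of Player 1 is *winning* if she wins all its outcomes; by König's lemma, these outcomes then form a finite tree. The bound $S$ plays no role in this notion.

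**Definition 2.** A *violation* in a finite play $\rho$ is a position with energy $x>S$. Its *size* is $x-S$. We write $\#(\rho)$ for the number of violations, $\overline\#(\rho)$ for the largest number of consecutive violations, $\Sigma(\rho)$ for the sum of their sizes, and $\mathrm{peak}(\rho)$ for the largest energy level.

A strict upper bound $U$, in the sense of [8], is the requirement $\mathrm{peak}\le U$. We let $\mathrm{opt}$ be the least $V$ such that some winning strategy has $\#(\rho)\le V$ on all its outcomes, with $\mathrm{opt}=\infty$ if there is no winning strategy. A game is *clean* if $\mathrm{opt}=0$. Replacing every weight above $S$ by $-S-1$ does not affect cleanliness.

A *tolerance* is a list of upper bounds on some of the four measures. We address the following problems:

- **gap problem for a tolerance:** accept every clean game, and reject every game in which no winning strategy respects the tolerance on all its outcomes;
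- **minimization within error $e$:** compute $\lambda\in\mathbb N\cup\{\infty\}$ with $\lambda\le\mathrm{opt}\le\lambda+e$.

Hardness of a gap problem refers to polynomial-time reductions that map positive instances to games that must be accepted, and negative instances to games that must be rejected.

In the game with *weak upper bound* $S$, an edge of weight $w$ changes the energy from $x$ to $\min(S,x+w)$. In an *energy game*, there is no target and no upper bound, and Player 1 must keep the energy nonnegative forever. We use the following results.

- **(F1)** [8] Cleanliness is EXPTIME-hard for two players. One-player reachability with a weak upper bound is in PTIME. The existence of a winning strategy, in the sense above, is LOGSPACE-equivalent to solving energy games (see also [4]).
- **(F2)** [2, 3] Energy games are memoryless determined, polynomial-time equivalent to mean-payoff games, and in NP ∩ coNP. The least sufficient initial energy levels form the least $z\in(\mathbb N\cup\{\infty\})^Q$ such that $z(q)\ge z(q')-w$ for some edge $(q,w,q')$ if $q\in Q_1$, and for all such edges if $q\in Q_2$. Its finite entries are at most $nw_{\max}$.
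- **(F3)** [5, Theorem 1.1] Given $B\in\mathbb N$, $T\subseteq[-B,B]$ and $\alpha,\beta\in[0,B]$ in binary, it is PSPACE-hard to decide whether $\beta$ can be reached from $\alpha$ by repeatedly adding elements of $T$ without leaving $[0,B]$.

**Lemma 3.** *If Player 1 has a winning strategy, then she has one whose outcomes have peak at most $2nw_{\max}$ and at most $N=n(2nw_{\max}+1)$ positions.*

*Proof.* She follows her strategy until the energy is at least $nw_{\max}$, if this happens. From the current state she can force a target in the underlying graph, hence in at most $n-1$ steps, and she does so. The energy stays in $[0,2nw_{\max}]$. She thus wins a reachability game on $N$ configurations, where a memoryless winning strategy repeats no configuration. ∎

Table 1 collects our results.

| Problem | 1 player | 2 players | Thm. |
|---|---|---|---|
| Gap, $\#\le n-10$; gap, $\overline\#\le n-10$ | PSPACE-hard | EXPTIME-hard | 8 |
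| Gap, $\#\le S^{1-\varepsilon}$ and $\mathrm{peak}\le(n-9)S$ | PSPACE-hard | EXPTIME-hard | 8 |
| Gap, $\Sigma\le(n-9)(n-10)S/2$ | PSPACE-hard | EXPTIME-hard | 8 |
| Gap, $\#\le n$, $\mathrm{peak}\le(n+1)S$ and $\Sigma\le n(n+1)S/2$ | in PTIME | equivalent to mean-payoff games | 13 |
| Minimization within error $n-10$ | PSPACE-hard | EXPTIME-hard | 15 |
| Minimization within error $n$ | in PTIME | in PSPACE | 15 |

*Table 1: Thresholds for arenas with $n\ge10$ states.*

## 3 Reachability games with a strict bound and few states

Our reductions will spend almost all their states on penalizing violations. We therefore first need hard instances with few states.

**Theorem 4.** *Cleanliness is PSPACE-hard for one-player games with four states, and EXPTIME-hard for two-player games with six states. We may require a single target, distinct from the initial state, and weights at most the bound.*

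*Proof.* For one player, take an instance of (F3), with $B\ge1$. Use the bound $B$ and the arena

$$\mathsf{init}\xrightarrow{\alpha}p\xrightarrow{-\beta}\mathsf{zero}\xrightarrow{B}\mathsf{goal},$$

with a loop of weight $a$ on $p$ for each $a\in T$. Here and below, targets carry a zero loop. The last two edges can be taken within $[0,B]$ exactly when the energy is $\beta$.

For two players, take a game $H$ with bound $B$, states $1,\dots,m$ and initial state $h_0$. By inserting edges of weight zero, we may assume that $H$ has no self-loops and that each state of Player 2 has two outgoing edges, numbered $0$ and $1$. Let $K=2^{m+2}$. We encode configuration $(h,x)$ as $Kx+2^h$, and use the bound $B'=K(B+1)-1$.

The new states are $\mathsf{init}$, $\mathsf{ask}$, $\mathsf{move}$, $\mathsf{check}$, $\mathsf{zero}$ and the target $\mathsf{goal}$. Only $\mathsf{ask}$ belongs to Player 2. With $\tau$ ranging over $\{0,1\}$, the edges are:

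- $\mathsf{init}\to\mathsf{ask}$ with weight $2^{h_0}$;
- $\mathsf{ask}\to\mathsf{move}$ with weight $\tau$, and $\mathsf{ask}\to\mathsf{check}$ with weight $0$;
- $\mathsf{move}\to\mathsf{ask}$ with weight $Kw+2^{g'}-2^g-\tau$, for each edge $(g,w,g')$ of $H$ that leaves a non-target state and either belongs to Player 1 or has number $\tau$;
- $\mathsf{move}\to\mathsf{zero}$ with weight $-2^g-\tau$, for each target $g$;
- $\mathsf{check}\to\mathsf{zero}$ with weight $-2^g$, for each state $g$;
- a loop of weight $-K$ on $\mathsf{zero}$, and $\mathsf{zero}\to\mathsf{goal}$ with weight $B'$.

Consider energy levels in $[0,B']$. From $\mathsf{zero}$, Player 1 wins without violation if and only if the energy is a multiple of $K$. From $\mathsf{check}$, she does so if and only if the energy encodes a configuration.

Suppose that the energy in $\mathsf{ask}$ encodes $(h,x)$ with $x\in[0,B]$. Player 2 adds $\tau$, which keeps the energy at most $B'$. Player 1 answers with the edge defined by $(g,w,g')$ and $\tau'$. If the result is congruent to some $2^r$ modulo $K$, with $1\le r\le m$, then

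$$2^h+2^{g'}+\tau=2^g+2^r+\tau',$$

because both sides lie in $[0,K)$. By parity $\tau=\tau'$, so the multisets $\{h,g'\}$ and $\{g,r\}$ are equal. As $g\ne g'$, we get $g=h$.

Thus any answer with $(g,\tau')\ne(h,\tau)$ leaves $[0,B']$ or is refuted in $\mathsf{check}$. An answer with $(g,\tau')=(h,\tau)$ produces the encoding of $(g',x+w)$, which lies in $[0,B']$ if and only if $x+w\in[0,B]$. Likewise, an edge from $\mathsf{move}$ to $\mathsf{zero}$ produces a multiple of $K$ if and only if it is defined by $h$ and $\tau$, which requires $h$ to be a target.

Hence the new game is clean if and only if $H$ is, and (F1) applies. We finally replace the weights above $B'$ by $-B'-1$. ∎

## 4 Reachability games with a weak upper bound

This section prepares the algorithms of Section 5. A *vector* is an element of $(\mathbb N\cup\{\infty\})^Q$. Vectors are ordered pointwise, and $\infty$ also denotes the greatest vector. For a vector $c$, let $P(c)(q)=0$ if $q\in R$, and otherwise

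$$P(c)(q)=\begin{cases}\min_{(q,w,q')\in E}\ \max(0,\,c(q')-w)&\text{if }q\in Q_1,\\ \max_{(q,w,q')\in E}\ \max(0,\,c(q')-w)&\text{if }q\in Q_2.\end{cases}$$

For $q\notin R$, we have $x\ge P(c)(q)$ exactly when Player 1 can force the next configuration $(q',x')$ to satisfy $x'\ge c(q')$.

Write $[a]=a$ if $a\le S$, and $[a]=\infty$ otherwise, and apply this to vectors entrywise. For a vector $b$, let $\Phi(b)$ be the greatest fixpoint of the monotone map

$$c\mapsto\min\bigl(b,[P(c)]\bigr).$$

It is also the greatest $c$ with $c\le\min(b,[P(c)])$, and it is monotone in $b$. Every nonincreasing sequence of vectors is eventually constant.

**Lemma 5.** *With weak upper bound $S$, Player 1 wins from $(q,x)$, where $x\in[0,S]$, if and only if $x\ge\Phi(\infty)(q)$.*

*Proof.* Let $y_0=\infty$ and $y_{i+1}=[P(y_i)]$. The finite entries of $y_i$ are at most $S$, so $\min(S,x+w)\ge y_i(q')$ is equivalent to $x+w\ge y_i(q')$. By induction, she wins in fewer than $i$ steps if and only if $x\ge y_i(q)$. The sequence stabilizes at $\Phi(\infty)$. ∎

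**Proposition 6.** *The vector $\Phi(b)$ can be computed in polynomial time with an oracle for energy games. No oracle is needed for one-player arenas, or when $n$ is fixed.*

*Proof.* Let $g=\Phi(b)$. We maintain a vector $y$ with $g\le y\le b$, starting from $y=b$. Put $A(y)=\{q\mid P(y)(q)\le S\}$, and let $y'$ be the greatest solution $c$ of

$$c\le y,\qquad c(q)\le P(c)(q)\ \text{ for all }q\in A(y).\tag{1}$$

For $q\in A(y)$ we have $P(g)(q)\le S$, so $g$ satisfies (1). Hence $g\le y'\le y$ and $A(y')\supseteq A(y)$. If these two sets are equal, then $y'\le\min(b,[P(y')])$, and so $y'=g$. Otherwise we continue with $y'$. There are at most $n+1$ rounds.

We now solve (1), writing $A=A(y)$. The vector $y'$ equals $y$ outside $A$, and every solution is at most $S$ on $A$. Choose an integer $C$ larger than $S+w_{\max}$ and than the finite entries of $y$. Replace the infinite entries of $y$ by $C$, keeping the set $A$. This does not change the greatest solution on $A$, because an inequality $c(q)\le c(q')-w$ with $c(q)\le S$ holds both for $c(q')=C$ and for $c(q')=\infty$.

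In terms of $z=C-c$, we seek the least solution of the following constraints:

- $z(q)\ge C-y(q)$ for all $q$, and $z(q)\ge C$ for $q\in A\cap R$;
- $z(q)\ge\min\bigl(C,\max_{(q,w,q')}(z(q')+w)\bigr)$ for $q\in(A\setminus R)\cap Q_1$;
- $z(q)\ge\min\bigl(C,\min_{(q,w,q')}(z(q')+w)\bigr)$ for $q\in(A\setminus R)\cap Q_2$.

The constant $C$ is a solution, so the least solution lies in $[0,C]^Q$. By (F2), it consists of the least sufficient initial levels in the following energy game, which has a sink with a zero loop.

- Each $q\in Q$ belongs to Player 2. It has an edge of weight $y(q)-C$ to the sink and, if $q\in A$, a zero edge to a new state $q^\circ$.
- State $q^\circ$ belongs to Player 1. It has an edge of weight $-C$ to the sink and, if $q\notin R$, a zero edge to a new state $q^\bullet$.
- State $q^\bullet$ belongs to the opponent of the original owner of $q$. It has an edge $(q^\bullet,-w,q')$ for each $(q,w,q')\in E$.

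The levels are found by binary search with the oracle. This game has at most $3n+1$ states. When $n$ is fixed, we can solve it in polynomial time by enumerating memoryless strategies.

For one-player arenas, observe that $\Phi(b)=\min(b,e)$, where $e$ is the greatest fixpoint of $e\mapsto[P(\min(b,e))]$. Indeed, the monotone maps $c\mapsto[P(c)]$ and $e\mapsto\min(b,e)$ send the fixpoints of either composition to those of the other. With one player, $P(\min(b,e))=\min(P(b),P(e))$. Add a fresh target, and an edge of weight $-P(b)(q)$ to it from each $q$ where this number is finite. By Lemma 5, $e$ lists the least winning levels of the resulting game with weak bound $S$. We compute them by (F1) and binary search, setting the initial level with an extra initial edge. ∎

**Corollary 7.** *Two-player reachability with a weak upper bound is polynomial-time Turing-equivalent to mean-payoff games, and is in NP ∩ coNP.*

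*Proof.* One direction follows from Lemma 5, Proposition 6 and (F2). Membership follows because NP ∩ coNP is closed under polynomial-time Turing reductions. Conversely, by Lemma 3, Player 1 has a winning strategy if and only if she wins with weak bound $2nw_{\max}$. We conclude by (F1). ∎

## 5 Reachability games with a soft upper bound

### 5.1 Tolerances that preserve hardness

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. The gap problem on arenas with exactly $n\ge10$ states is PSPACE-hard for one player, and EXPTIME-hard for two, for each of the following tolerances:*

1. *$\overline\#\le n-10$, and therefore also $\#\le n-10$;*
2. *$\#\le S^{1-\varepsilon}$ and $\mathrm{peak}\le(n-9)S$;*
3. *$\Sigma\le(n-9)(n-10)S/2$.*

*The number $n$ may be any constant, or may be given to the reduction in unary.*

The last two items come from one construction. Player 1 must win a given game $D$ times, where $D$ may be exponentially large, and the low-order part of the energy counts her wins. If she leaves early, she carries a surplus into a final ladder. There she can either remove the surplus one unit at a time, or let the energy grow by $S$ at every rung.

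**Proposition 9.** *Let $H$ be a game with $m$ states, bound $B\ge1$, weights at most $B$, and a single target $f$ distinct from its initial state $h_0$. Let $k\ge1$ be given in unary and $D\ge k^2(2B+1)$ in binary. In polynomial time one can build a game $G$ with $m+k+2$ states, bound $S=D(2B+1)$, and no new state of Player 2, such that:*

- *if $H$ is clean, then $G$ is clean;*
- *otherwise, every winning strategy in $G$ has an outcome $\rho$ with $\#(\rho)\ge k$, with $\Sigma(\rho)>k(k-1)S/2$, and with either $\#(\rho)\ge D$ or $\mathrm{peak}(\rho)>kS$.*

*Proof.* Let $K=2D$, so that $S=KB+D$. Multiply all weights of $H$ by $K$. Give $f$ to Player 1, make it a non-target, and remove its outgoing edges. Add states $s,r_0,\dots,r_k$ of Player 1, and the edges

$$f\xrightarrow{KB+1}s\xrightarrow{-S}r_0\xrightarrow{S}r_1\xrightarrow{S}\cdots\xrightarrow{S}r_k,\qquad s\xrightarrow{-KB}h_0 .$$

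Add a loop of weight $-K$ on $f$, and a loop of weight $-1$ on $r_i$ for $1\le i<k$. The initial state is $h_0$ and the target is $r_k$.

Assume first that $H$ is clean. From $(h_0,j)$ with $0\le j<D$, Player 1 follows her strategy for $H$. The energy has the form $K\ell+j$ with $\ell\in[0,B]$, so it lies in $[0,S]$. In $f$ she loops until $\ell=0$, and she enters $s$ with energy $KB+j+1\le S$. If $j+1<D$, she continues from $(h_0,j+1)$. Otherwise the energy is $S$, and she moves to $(r_0,0)$. She then climbs the ladder, lowering the energy from $S$ to $0$ on each intermediate rung. No violation occurs.

Assume now that $H$ is not clean. Player 2 has a memoryless strategy in $H$ that prevents reaching $f$ from $(h_0,0)$ within $[0,B]$. In a configuration $(h,x)$ of $G$, he applies it to $(h,\lfloor x/K\rfloor)$ whenever $\lfloor x/K\rfloor\le B$. Let $\rho$ be the outcome against a winning strategy of Player 1, and let $J\ge1$ be its number of visits to $s$.

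For $0\le j<J$, call *round $j$* the positions from the $j$-th visit to $s$, included, to the next one, excluded. Round $0$ starts with the play. Before the ladder, the only weight that is not a multiple of $K$ is that of the edge into $s$. So for $j<D$, the energy in round $j$ has the form $K\ell+j$ with $\ell\ge0$.

We claim that each such round contains a position with $\ell\ge B+1$. Suppose that its first position is not one. Then the round enters $h_0$ with $\ell=0$, either because $j=0$ or because the edge of weight $-KB$ keeps the energy nonnegative. The round reaches $f$ with $\ell\ge0$ throughout, so the strategy of Player 2 forces $\ell>B$ at some point. This proves the claim. The position in question has energy at least $KB+K=S+D$.

If $J\ge D$, we obtain $D$ violations, each of size at least $D$.

If $J<D$, the energy at the last visit to $s$ is $K\ell+J$ for some $\ell$. The energy in $r_0$ is then $K(\ell-B)+J-D$. It is nonnegative, so $\ell>B$, and it is therefore at least $D$. Thus $r_1$ is entered with energy at least $S+D$. There are two subcases.

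- At least $D$ loops are taken on the ladder. The first $D$ of them start from violations of sizes at least $D,D-1,\dots,1$.
- Fewer than $D$ loops are taken. Then each $r_i$ with $1\le i\le k$ is entered with energy greater than $iS$. This gives $\#(\rho)\ge k$, $\mathrm{peak}(\rho)>kS$ and $\Sigma(\rho)>k(k-1)S/2$, as required.

When $J\ge D$, and in the first subcase, we have $\#(\rho)\ge D\ge k$ and $\Sigma(\rho)>D^2/2\ge k^2S/2$. ∎

In this construction, violations in different rounds need not be consecutive. The first item of Theorem 8 therefore needs another argument.

**Proposition 10.** *For $k\ge1$, fixed or given in unary, the gap problem for $\overline\#\le k-1$ is PSPACE-hard on one-player arenas with $k+3$ states, and EXPTIME-hard on two-player arenas with $k+9$ states.*

*Proof.* Both reductions use a chain $p_1\to\cdots\to p_k$ of zero edges. In a won play, a violation in $p_1$ starts $k$ consecutive violations.

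For one player, take an instance of (F3) and let $S=2B+1$. Add the edges

$$\mathsf{init}\xrightarrow{2\alpha}p_1,\qquad p_k\xrightarrow{2a}p_1\ \ (a\in T),\qquad p_k\xrightarrow{-2\beta}u\xrightarrow{S}p_1,\qquad p_k\xrightarrow{-S}\mathsf{goal}.$$

If $\beta$ is reachable, Player 1 reaches energy $2\beta$, passes through $u$, and leaves for $\mathsf{goal}$ without a violation.

Conversely, consider a won play without a violation in $p_1$. It leaves for $\mathsf{goal}$ from energy exactly $S$. This number is odd, so the play has visited $u$. Before the first such visit, the energy is even and lies in $[0,S]$. At that visit it is $0$, as otherwise the next position would be a violation in $p_1$. Halving the energy levels gives a run from $\alpha$ to $\beta$ within $[0,B]$.

For two players, take the six-state game of Theorem 4. Remove $\mathsf{goal}$, redirect the edges into it to $p_1$, and make $p_k$ the target. For each $h\in\{\mathsf{ask},\mathsf{move},\mathsf{check},\mathsf{zero}\}$, redirect the edges into $h$ to a new state of Player 2, which has zero edges to $h$ and to $p_1$. There are $k+9$ states.

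If the original game is clean, so is the new one, since an early move to $p_1$ lets Player 1 win without violation. Otherwise Player 2 follows a spoiling strategy until the first violation, which must occur against a winning strategy. It occurs in $p_1$ or in one of the four new states, and in the latter case he moves to $p_1$. ∎

*Proof of Theorem 8.* Let $k=n-9$. Item 1 is Proposition 10. For items 2 and 3, apply Proposition 9 to the games of Theorem 4, with $D=k^2(2B+1)^{\lceil1/\varepsilon\rceil}$. Then $S\le D^{1+\varepsilon}$, so $S^{1-\varepsilon}<D$. In all cases there are at most $n$ states, and we add unreachable states to obtain exactly $n$. ∎

**Remark.** Proposition 9 does not depend on (F3). Applied to the PSPACE-hard one-player instances of [7, 8], with $k$ a large polynomial in $m$, it gives the bounds on $\#$, $\mathrm{peak}$ and $\Sigma$ with $k\ge n-n^\varepsilon$ in place of $k=n-9$.

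### 5.2 Tolerances that remove hardness

Define vectors by $c_{-1}=\infty$ and $c_v=\Phi(P(c_{v-1}))$ for $v\ge0$. Thus $c_v$ is the greatest fixpoint of

$$F_v(c)=\min\bigl(P(c_{v-1}),[P(c)]\bigr).$$

By induction, $c_v\le c_{v-1}$. Also $c_0=\Phi(\infty)$, since $P(\infty)$ is finite only on targets. Intuitively, $c_v$ describes a game in which Player 1 may discard any surplus over $S$, and may keep it at most $v$ times. Let

$$\lambda=\min\{v\ge0\mid c_v(q_0)=0\},$$

with $\min\emptyset=\infty$. The next lemma shows that losing the right to discard costs at most one violation per state.

**Lemma 11.** *We have $\lambda\le\mathrm{opt}\le\lambda+n$. If $\lambda=0$, there is a winning strategy whose outcomes contain at most one violation in each state and no edge of weight below $-S$.*

*Proof.* For the first inequality, suppose that Player 1 wins from $(q,x)$ with at most $v$ violations, counting the current position. We prove $x\ge c_v(q)$ by induction on the height of the strategy tree. This is clear for targets. If $x\le S$, the induction hypothesis gives $P(c_v)(q)\le x\le S$, so $c_v(q)\le x$. If $x>S$, then $v\ge1$, and it gives $P(c_{v-1})(q)\le x$, so again $c_v(q)\le x$.

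For the second inequality, assume $\lambda<\infty$. We have $F_v(c_{v-1})\le c_{v-1}$. This is trivial for $v=0$, and follows from $F_v\le F_{v-1}$ otherwise. As $c_v\le c_{v-1}$, iterating $F_v$ from $c_{v-1}$ gives a nonincreasing sequence that reaches $c_v$. Concatenate these iterations for $v=0,\dots,\lambda$, each with at least one step, into a sequence

$$\infty=y_0\ge y_1\ge\cdots\ge y_t=c_\lambda .$$

Each index $i\ge1$ belongs to a *stage* $v$, with $y_i=F_v(y_{i-1})$.

The *rank* of $(q,x)$ is the least $i$ such that $y_i(q)\le x$, if there is one. The initial configuration has a rank. Consider a configuration $(q,x)$ whose rank $i$ belongs to stage $v$. Call it *free* if $P(y_{i-1})(q)\le\min(x,S)$, and *charged* otherwise. Configurations in a target are free.

- From a free non-target configuration, Player 1 forces $x'\ge y_{i-1}(q')$ in the next configuration $(q',x')$. The rank decreases.
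- In a charged configuration, $y_i(q)\le x$ implies $P(c_{v-1})(q)\le x$, and in particular $v\ge1$. She forces $x'\ge c_{v-1}(q')$. Both the rank and the stage decrease.

This strategy is winning, and each outcome contains at most $\lambda$ charged configurations.

Now let $(q,x)$ be a free violation, of rank $i$. By minimality of the rank, $y_{i-1}(q)>x>S$. A later free configuration in $q$ would have a rank $i'\le i-1$ with $y_{i'}(q)\le[P(y_{i'-1})](q)\le S$. This contradicts $y_{i'}\ge y_{i-1}$. Hence each state carries at most one free violation, and $\mathrm{opt}\le\lambda+n$.

If $\lambda=0$, all configurations along an outcome are free. Each edge $(q,w,q')$ that is taken then satisfies $y_{i-1}(q')-w\le S$ for some $i$, so $w\ge-S$. ∎

**Example 12.** Let $S$ be odd. Take a chain $q_0\to\cdots\to q_{n-2}$ of zero edges, a loop of weight $2$ on $q_0$, and an edge of weight $-S$ from $q_{n-2}$ to the target. With weak bound $S$, Player 1 wins by looping until the energy is $S$, so $\lambda=0$. Without discarding, the energy stays even, and she must cross the chain with energy at least $S+1$. Thus $\mathrm{opt}=n-1$.

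**Theorem 13.** *Consider the tolerance $\#\le n$, $\mathrm{peak}\le(n+1)S$ and $\Sigma\le n(n+1)S/2$. Its gap problem is solvable in polynomial time for one player, and for two players when $n$ is fixed. For two players in general, it is polynomial-time Turing-equivalent to mean-payoff games.*

*Proof.* Replace the weights above $S$ by $-S-1$, and accept if $c_0(q_0)=0$ in the modified game. Proposition 6 gives the running time. A clean game remains clean, and is accepted by Lemma 11.

Suppose that a game is accepted. The outcomes of the strategy of Lemma 11 use no modified edge, so this strategy also wins the original game, with the same outcomes. These have at most $n$ violations and use only weights at most $S$. The $j$-th violation in a block of consecutive violations therefore has size at most $jS$. The bounds on $\mathrm{peak}$ and $\Sigma$ follow.

Conversely, give an arbitrary game the bound $S=2nw_{\max}$. By Lemma 3, either it is clean or Player 1 has no winning strategy. Any solution of the gap problem thus decides whether she has one, and (F1) and (F2) apply. ∎

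### 5.3 Minimizing the number of violations

By Lemma 11, it suffices to compute $\lambda$. This number may be exponential, so for one player we must skip long stretches of the sequence $(c_v)$.

Let $A_v=\{q\mid c_v(q)\le S\}$ and $Z_v=\{q\mid c_v(q)=0\}$. Both sets grow with $v$, and $R\subseteq Z_v\subseteq A_v$. From $c_v=F_v(c_v)$ and $P(c_v)\le P(c_{v-1})$ we obtain

$$A_v=\{q\mid P(c_v)(q)\le S\},\qquad c_v=P(c_v)\ \text{on }A_v.\tag{2}$$

Fix a one-player game and $v\ge0$, and write $A=A_v$ and $Z=Z_v$. A path $\pi$, possibly empty, is *admissible* if none of its edges starts in $Z$. Its *cost* is the number of its edges that start outside $A$, and $w(\pi)$ is its total weight. Define

$$d_j(q)=\min\bigl\{c_v(\mathrm{last}(\pi))-w(\pi)\ \big|\ \pi\text{ admissible from }q,\text{ of cost at most }j\bigr\}.$$

By (2), every edge $(q,w,q')$ with $q\in A\setminus Z$ satisfies $c_v(q)\le c_v(q')-w$. Hence $d_0=c_v$, and no cycle inside $A\setminus Z$ has positive weight. In particular, the minimum exists. A shortest-path computation gives the matrix $M$ of least values $-w(\pi)$ over admissible paths of cost at most $1$. Then $d_j$ is the min-plus product of $M^j$ and $c_v$. By repeated squaring, it is computable from $c_v$ in time polynomial in the input and in $\log(j+2)$.

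Call $j$ *quiet* if $d_j(q)>0$ for all $q\notin Z$, and $P(d_j)(q)>S$ for all $q\notin A$. As $d_j$ is nonincreasing in $j$, the quiet numbers form an initial segment of $\mathbb N$, which contains $0$.

**Lemma 14.** *The number $j$ is quiet if and only if $A_{v+j}=A$ and $Z_{v+j}=Z$. In that case, $c_{v+j}=d_j$.*

*Proof.* Assume either side of the equivalence. We first show that

$$c_{v+i}(q)\le c_v(\mathrm{last}(\pi))-w(\pi)$$

for every $i\le j$ and every admissible path $\pi$ from $q$ of cost at most $i$. We use induction on the length of $\pi$, the empty path being clear. Let $(q,w,p)$ be the first edge, so that $q\notin Z$. Put $i'=i$ if $q\in A$, and $i'=i-1$ otherwise. By (2), the fixpoint equation and the induction hypothesis,

$$c_{v+i}(q)\le P(c_{v+i'})(q)\le\max\bigl(0,c_{v+i'}(p)-w\bigr)\le\max\bigl(0,c_v(\mathrm{last}(\pi))-w(\pi)\bigr).$$

If $j$ is quiet, the last argument is at least $d_j(q)>0$. If $Z_{v+j}=Z$, the left-hand side is positive. In both cases the maximum can be dropped.

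We thus have $c_{v+j}\le d_j$. If $A_{v+j}=A$ and $Z_{v+j}=Z$, this inequality and (2) show that $j$ is quiet.

Now let $j$ be quiet. For $i\le j$, the vector $d_i$ is nonnegative and vanishes on $Z$. We prove $d_i\le c_{v+i}$ by induction on $i$, starting from $d_0=c_v$. Prefixing a path with an edge shows that $d_i\le P(d_{i-1})\le P(c_{v+i-1})$, and that $d_i\le P(d_i)$ on $A$. Outside $A$, quietness gives $[P(d_i)]=\infty$. Therefore $d_i\le F_{v+i}(d_i)$, and so $d_i\le c_{v+i}$. It follows that $c_{v+j}=d_j$, and quietness together with (2) gives the two equalities of sets. ∎

**Theorem 15.** *Minimization within error $n$ can be done in polynomial time for one player, and in polynomial space for two. For $n\ge10$, minimization within error $n-10$ is PSPACE-hard for one player and EXPTIME-hard for two.*

*Proof.* An answer within error $n-10$ is $0$ when $\mathrm{opt}=0$, and is positive when $\mathrm{opt}\ge n-9$. The lower bounds thus follow from Theorem 8.

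For the upper bounds we compute $\lambda$. By Lemmas 3 and 11, either $\lambda\le N$ or $\lambda=\infty$. The finite entries of each $c_v$ are at most $nw_{\max}$. Indeed, along the iterations used in Lemma 11, entries only decrease, and an entry that becomes finite is at most $w_{\max}$ above the largest finite value seen before (or above $0$, if there is none).

For two players, we compute $c_0,\dots,c_N$ in turn by Proposition 6, storing only the current vector and its index. This takes polynomial space.

For one player, start with $v=0$. If $c_v(q_0)=0$, return $v$. Otherwise, find the largest quiet $j\le N-v$ by binary search. By Lemma 14, $c_{v+j}=d_j$ and $c_{v+j}(q_0)>0$. If $v+j=N$, return $\infty$. If not, compute $c_{v+j+1}=\Phi(P(d_j))$ by Proposition 6, and repeat with $v+j+1$ in place of $v$. Since $j+1$ is not quiet, each repetition enlarges $A_v$ or $Z_v$. There are at most $2n$ repetitions, each taking polynomial time. ∎

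## 6 Conclusion

The hardness of reachability with a soft upper bound withstands $n-O(1)$ violations, a peak of $(n-O(1))S$, and violations summing to $(n^2/2-O(n))S$. Just beyond these values, the gap problem is answered by the game with a weak upper bound. Its two-player complexity then falls from EXPTIME-hard to that of mean-payoff games, for which a quasipolynomial algorithm has recently been announced [10].

This collapse depends on the reachability objective. For two-player games with infinite runs, let Player 2 move after any edge to a sink with a zero loop. One violation then becomes infinitely many, so the EXPTIME-hardness of [2] survives every finite bound on their number.

We have not located the threshold exactly between $n-10$ and $n$. We have also not determined whether polynomial space is necessary for two-player minimization within error $n$, or whether item 2 of Theorem 8 holds for one player when only consecutive violations are counted.

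## References

[1] A. Arul and J. Reichert. The complexity of robot games on the integer line. QAPL 2013. arXiv:1301.7700.

[2] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey and J. Srba. Infinite runs in weighted timed automata with energy constraints. FORMATS 2008, LNCS 5215, pp. 33–47.

[3] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design* 38(2), pp. 97–118, 2011.

[4] K. Chatterjee, L. Doyen and T. A. Henzinger. The cost of exactness in quantitative reachability. *Models, Algorithms, Logics and Tools*, LNCS 10460, pp. 367–381, 2017.

[5] W. Chen, B. Fu, Y. Fu, H. Sinclair-Banks, C. Xue and Y. Zheng. Reachability with one bounded counter is PSPACE-complete with one state. Preprint, arXiv:2612.41091.

[6] D. Dorfman, H. Kaplan, R. E. Tarjan and U. Zwick. Optimal energetic paths for electric cars. ESA 2023. arXiv:2305.19015.

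[7] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. ICALP 2013, LNCS 7966, pp. 212–223.

[8] L. Hélouët, N. Markey and R. Raha. Reachability games with relaxed energy constraints. GandALF 2019. arXiv:1909.07653. Journal version in *Information and Computation* 285, 2022.

[9] M. Jurdziński, F. Laroussinie and J. Sproston. Model checking probabilistic timed automata with one or two clocks. TACAS 2007, LNCS 4424, pp. 170–184.

[10] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, September 2026.
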